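# Group-Based Active Diagnosis Without Exhaustive Search: Exponential Lower Bounds and an Asymptotically Matching Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the optimal reward in group-based active diagnosis can be guaranteed without exhaustive search. There are $n$ actions, a budget $k\ge2$, and $m$ equally likely fault modes. Yong, Gao and Ozay stated a guarantee of $1-e^{-1/m}$ for the adaptive greedy policy. We show that no algorithm that accesses the model by evaluating $o(n^k)$ feasible action sets guarantees more than $2e^{-m/2^k}$. Conversely, $2^{\mathrm{poly}(m)}n$ evaluations suffice to guarantee $e^{-c_km/2^k}/(64m^2)$, where $c_k<4$ and $c_k\to1$ as $k\to\infty$. When the model and the budget are given explicitly, a ratio $\Omega(e^{-\epsilon m})$ is attainable in fixed-parameter time in $m$ for every $\epsilon>0$, but no deterministic fixed-parameter algorithm attains a computable ratio $e^{-o(m)}$ unless FPT = W[1].

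## I. Introduction

A diagnosis system must often estimate a state from a few measurements that also depend on an unknown, persistent fault mode. A state can be ruled out only when none of its modes explains the data. Yong, Gao and Ozay [1] formalized this task as *group-based active diagnosis*: choose $k$ out of $n$ actions adaptively so as to rule out the largest expected prior mass of states. Since planning $k$ steps ahead requires examining on the order of $n^k$ action sets, they proposed a greedy policy. We ask how good such a shortcut can be.

*Literature Review.* With a single mode, the reward is adaptive submodular and the greedy policy has ratio $1-1/e$ [2]. For $m$ equally likely modes, [1, Theorem 2] states the ratio $1-e^{-1/m}$, derived from weak adaptive submodularity of the reward [1, Proposition 2]. In the work closest to ours, Fujii and Sakaue [3, Appendix G.2] gave a counterexample to that proposition. This leaves the question of whether another algorithm can recover the stated guarantee at a comparable cost. Results on group identification and persistent noise [4]–[6] concern the cost of completing a diagnosis, rather than the reward within a fixed budget. The query lower bounds of [7], [8] concern general submodular and weakly submodular functions.

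We borrow several ideas. Hiding an optimal set from a value oracle goes back to [7], and hidden parities are a standard obstacle in learning theory [9]. Our inequality for random intersections is related to the counting bound of Kleitman and Spencer for $k$-independent families [10]. We also use a potential argument of the kind behind weak regularity lemmas [11], [12].

*Contributions.* First, we show that every algorithm that accesses the model through $o(n^k)$ evaluations of feasible action sets has ratio at most $2e^{-m/2^k}$. This holds unconditionally, even for uniform priors and binary outcomes, and covers greedy selection and every lookahead of depth less than $k$. A related construction gives W[1]-hardness for algorithms that read the whole model.

Second, we prove that the exponent $m/2^k$ is correct for equally likely modes, including its leading constant as $k\to\infty$, up to an additive $O(\log m)$. The main step shows that any sufficiently large collection of substantially different actions contains $k$ actions that attain this reward. In the absence of such a collection, a search over a bounded number of representatives suffices. Consequently, a guarantee that is inverse polynomial in $m$ is possible with $o(n^k)$ evaluations exactly when $2^k=\Omega(m/\log m)$.

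## II. Motivation: A Sensor with a Stuck Multiplexer

Suppose that $m$ binary channels share one readout, whose address is stuck at an unknown channel $q$. After $k$ actions, a wrong state has $m$ chances to explain the observed bits. If each channel matches them independently with probability $2^{-k}$, the state is ruled out with probability only $(1-2^{-k})^m$.

Now suppose that the parity of $k$ particular readings equals the same unknown bit of the state on every channel. These actions rule out half of the states, whatever the address. Yet no proper subset of them need look special. We will show that this situation is essentially the worst possible.

Our lower bounds concern the general group-based problem, for which [1, Theorem 2] is stated. We do not claim them for the special case of inverted and stuck-at sensors used in the experiments of [1].

## III. Limits of Non-Exhaustive Diagnosis

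### A. Mathematical Preliminaries and Definitions

An instance has finite sets of states $\mathcal X$, modes $\mathcal Q$, actions $\mathcal V$ and outcomes $\mathcal Y$, with $m=|\mathcal Q|$ and $n=|\mathcal V|$. An *object* $(x,q)\in\Omega=\mathcal X\times\mathcal Q$ is drawn from a positive prior $\mathbb P$, and action $v$ returns $\mu(v,x,q)\in\mathcal Y$. The modes are *equally likely* if $\mathbb P[q\mid x]=1/m$ for all $x,q$. For $C\subseteq\Omega$, let
$$w(C)=\sum_{x:\ (x,q)\in C\text{ for some }q}\mathbb P[x].$$
The function $w$ is monotone and subadditive.

**Definition 1** (Cells and Reward). The *cells* of an action set $A$ are the classes of objects that give the same outcomes on $A$. A cell of a single action is an *outcome event*. If the observations identify the cell $C$, the reward is $1-w(C)$. Performing all actions of $A$ therefore has expected reward
$$F(A)=\sum_{C\text{ cell of }A}\mathbb P[C]\,(1-w(C)).$$

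This is the reward of [1]. We write $\mathrm{OPT}\le1$ for the largest expected reward of an adaptive policy that takes at most $k$ actions.

**Definition 2** (Query). A *query* names a set $A$ of at most $k$ actions. The answer lists, for each cell $C$ of $A$, its outcome vector, $\mathbb P[C]$ and $w(C)$. A *query algorithm* accesses the model only through queries. It may randomize, and it may interleave queries with its $k$ real actions.

A query is a computation on the model and uses no budget. The greedy policy of [1] makes $O(kn)$ queries, and lookahead of depth $d$ makes $O(kn^d)$.

**Problem 1** (Non-Exhaustive Diagnosis). An algorithm has *ratio* $\rho$ on a class of instances if its expected reward is at least $\rho\cdot\mathrm{OPT}$ on each of them. For $m$ equally likely modes and budget $k\ge2$, find the supremum $\rho^*(m,k)$ of the ratios of query algorithms that make $o(n^k)$ queries as $n\to\infty$.

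### B. Lower Bounds for Active Diagnosis

The next two theorems are proved in Appendix A.

**Theorem 1.** *Let $n\ge k\ge2$ and $m\ge1$. For every query algorithm that makes at most $R$ queries, there is an instance with a uniform prior, binary outcomes and $\mathrm{OPT}\ge1/2$ on which its expected reward is at most*
$$(1-2^{-k})^m+\frac{R+1}{\binom nk}.$$
*In particular, $\rho^*(m,k)\le2(1-2^{-k})^m\le2e^{-m/2^k}$.*

Reading the whole model does not remove the exponential loss. Let $L$ denote the length of an input that lists $\mu$, $\mathbb P$ and $k$ explicitly.

**Theorem 2.** *Let $g$ and $\rho$ be computable functions with positive rational values and $\rho(m)=e^{-o(m)}$. Unless FPT = W[1], no deterministic algorithm that selects each action in time $g(m)L^{O(1)}$ has ratio $\rho(m)$ on all instances with a uniform prior and binary outcomes.*

**Remark 1.** The factor $\zeta$ of [1, Proposition 2] is the largest value of $w(C)/\mathbb P[C]$ over cells of at most $k+1$ actions. The instances in Theorem 1 have $\zeta\le2^{k+1}$ for every $m$. Thus even for $k=2$ and $\zeta\le8$, no positive ratio independent of $m$ is possible with $o(n^2)$ queries.

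## IV. Near-Optimal Non-Exhaustive Diagnosis

### A. Problem Setup

Our algorithm allows any finite outcome set and non-uniform priors. It is given an integer $\lambda$ such that $\mathbb P[q\mid x]\ge1/\lambda$ for all $x,q$. Then $m\le\lambda$, and $w(C)\le\lambda\mathbb P[C]$ for every $C\subseteq\Omega$. For equally likely modes we take $\lambda=m$.

Put $\theta=1/(2\lambda)$. A cell is *heavy* if its probability exceeds $\theta$, and *light* otherwise. A light cell $C$ has $w(C)\le1/2$, so
$$\mathbb P[\text{union of the light cells of }A]\le2F(A).\tag{1}$$

**Definition 3** (Representation). An action $v'$ *represents* $v$ if no outcome event of $v'$ contains two heavy cells of $\{v,v'\}$.

In that case the outcome of $v'$ determines that of $v$ outside the light cells of the pair. Every action represents itself.

For $k\ge2$, define
$$c_k=\min_{1\le\ell<k}\left\{\frac{\ell\,2^\ell}{k-\ell}-2^\ell\ln(1-2^{-\ell})\right\},\qquad\gamma=e^{-c_km/2^k},$$
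where $\ell$ is an integer. We have $c_k>1$, and $\ell=1$ gives $c_k\le2+2\ln2<4$. Taking $2^\ell$ of order $\sqrt{k/\log k}$ gives $c_k=1+O(\sqrt{(\log k)/k})$. We also set
$$\varepsilon=\frac{\theta^2}{8k},\qquad\eta=\frac1{10k\,2^k3^m},\qquad N=\eta^{-1/\varepsilon^2}.$$

### B. Representative Search

**Algorithm 1.**

1. If $k<4\lambda$:
   - Start with $K=\emptyset$ and scan the actions. For each $v$, query $\{v,v'\}$ for all $v'\in K$, and add $v$ to $K$ if no member represents it. Stop the scan as soon as $|K|>N^{2\lambda}$.
   - Query every subset of $K$ of size at most $k$.
2. If $k\ge4\lambda$:
   - Start with $A_0=\emptyset$. Query $A_0\cup\{v\}$ for every $v$, add an action that increases the number of heavy cells, and repeat until there is none.
   - Let $B_v$ be the union of the light cells of $A_0\cup\{v\}$. Build a set $S$ by $\lceil k/2\rceil$ greedy steps for the objective $\mathbb P[\bigcup_{v\in S}B_v]$, which is computed from the query $A_0\cup S$.
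3. Perform the queried set with the largest value of $F$.

### C. Near-Optimality Performance Guarantees

The analysis rests on three propositions, proved in Appendix B. The first says that, for large $k$, correlations between modes cannot protect a wrong state much better than the independent channels of Section II.

**Proposition 1** (Empty Intersections). *Let $k\ge2$, and let $G_1,\dots,G_k$ be independent, identically distributed subsets of an $m$-element set. If their distribution is invariant under complementation, then*
$$\Pr[G_1\cap\dots\cap G_k=\emptyset]\ge e^{-c_km/2^k}.$$

The second turns this inequality into a reward guarantee.

**Proposition 2** (Many Different Actions). *Let $k\ge2$. Suppose that among the outcome events of the actions in $K$ there are $N$ whose pairwise symmetric differences have probability greater than $\theta/2$. Then some $A\subseteq K$ with $|A|\le k$ has $F(A)\ge\gamma/(64\lambda^2)$.*

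The third bounds the adaptive optimum when every feasible action set has a substitute of small reward.

**Proposition 3** (Substitution). *Suppose that for every $A$ with $|A|\le k$ there are an action set $A'$ and a set $B\subseteq\Omega$ such that $F(A')\le\tau$, $\mathbb P[B]\le\beta$, and $H\setminus B$ lies within one cell of $A$ for each heavy cell $H$ of $A'$. Then $\mathrm{OPT}\le5\lambda(\beta+2\tau)$.*

Together they give the following guarantee, also proved in Appendix B.

**Theorem 3.** *Let $k\ge2$ and $\mathbb P[q\mid x]\ge1/\lambda$ for all $x,q$.*

- *If $k<4\lambda$, Algorithm 1 makes $2^{\mathrm{poly}(\lambda)}n$ queries and has ratio $e^{-c_km/2^k}/(64\lambda^2)$.*
- *If $k\ge4\lambda$, it makes $O(kn)$ queries and has the larger ratio $1/(40\lambda)$.*

*On explicit inputs with $k\le n$, it runs in time $2^{\mathrm{poly}(\lambda)}L^{O(1)}$ in the first case and $L^{O(1)}$ in the second.*

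**Corollary 1.** *For $m$ equally likely modes and every $k\ge2$,*
$$\frac m{2^k}-\ln2\ \le\ \ln\frac1{\rho^*(m,k)}\ \le\ c_k\frac m{2^k}+\ln(64m^2).$$
*Moreover, for each fixed $\epsilon>0$, a ratio $\Omega(e^{-\epsilon m})$ is attainable for all budgets in time $2^{\mathrm{poly}(m)}L^{O(1)}$, with constants that depend only on $\epsilon$.*

The inequalities combine Theorems 1 and 3. For the last claim, fix $d\ge1$ with $4/2^d\le\epsilon$. If $k\le d$, compute an optimal policy by dynamic programming over the at most $(n+1)^d|\Omega|$ possible histories. If $k>d$, Algorithm 1 has ratio at least $e^{-\epsilon m/2}/(64m^2)$. Hence the rate $e^{-o(m)}$ in Theorem 2 is best possible.

## V. Examples

### A. Size of the loss

The table compares the guarantee stated in [1] with the ceiling that Theorem 1 places on every algorithm making $o(n^k)$ queries. The entries are rounded values of the two formulas.

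| $m$ | $k$ | $1-e^{-1/m}$ | $2(1-2^{-k})^m$ |
|---|---|---|---|
| 27 | 2 | $3.6\times10^{-2}$ | $8.5\times10^{-4}$ |
| 81 | 2 | $1.2\times10^{-2}$ | $1.5\times10^{-10}$ |
| 729 | 6 | $1.4\times10^{-3}$ | $2.1\times10^{-5}$ |
| 6561 | 6 | $1.5\times10^{-4}$ | $2.7\times10^{-45}$ |

### B. Correlated channels

The constant in Proposition 1 cannot be 1 for every $k$. Let $m$ be even, and let $G_1,G_2$ be uniform among the sets of size $m/2$. They are disjoint with probability $1/\binom m{m/2}=2^{-m+o(m)}$, so for $k=2$ the constant must be at least $4\ln2$. Proposition 1 shows that this advantage over independent channels disappears from the leading constant as $k$ grows.

## VI. Conclusions and Future Directions

For equally likely modes, the best guarantee available with $o(n^k)$ queries is $\exp(-(1+o(1))m/2^k)$ as $k\to\infty$, up to a factor polynomial in $m$. A number of queries linear in $n$ already attains it. The order $1/m$ stated in [1] is therefore out of reach for small budgets, although Algorithm 1 recovers it in polynomial time once $k\ge4m$.

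We have not determined the exact constant in the exponent for each fixed $k$, nor the exact polynomial factor for $\log_2m\le k<4m$. The constant $N$ is also far too large for practical use, and reducing it is a natural next step.

## Appendix

### A. Proofs for the Lower Bounds (Theorems 1 and 2)

*Proof of Theorem 1.* For each $k$-element set $T\subseteq\mathcal V$, define an instance $I_T$. Its states are the tuples $x=(\xi,z_1,\dots,z_m)$ with $\xi\in\mathbb F_2$, $z_q\in\mathbb F_2^{\mathcal V}$ and
$$\sum_{v\in T}z_q(v)=\xi\quad\text{for every }q.$$
The prior is uniform, and $\mu(v,x,q)=z_q(v)$. Performing $T$ reveals $\xi$, so $\mathrm{OPT}\ge1/2$.

Let $A\not\supseteq T$. Given $\xi$, the restrictions of $z_1,\dots,z_m$ to $A$ are independent and uniform. Hence every outcome vector on $A$ defines a cell $C$ with
$$\mathbb P[C]=2^{-|A|},\qquad1-w(C)=(1-2^{-|A|})^m.\tag{2}$$
These values do not depend on $T$. Also, since $\xi$ is uniform, the true vector of all $n$ outcomes is uniform on $\mathbb F_2^{\mathcal V}$ for every $T$. This gives the bound in Remark 1.

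Choose $T$ uniformly at random. The true outcome vector and the algorithm's random bits are independent of $T$, and we fix both. Run the algorithm, answering every query by (2). This run names at most $R$ query sets and one final set of performed actions, each of size at most $k$. The probability that one of them contains $T$ is at most $(R+1)/\binom nk$.

If none does, the run coincides with the run on $I_T$, and by (2) its reward is at most $(1-2^{-k})^m$. Rewards never exceed 1, so the claimed bound holds on average over $T$, and hence for some $T$. ∎

*Proof of Theorem 2.* We use two published results.

- Given $a_1,\dots,a_n,b\in\mathbb F_2^r$ with $b\ne0$, deciding whether $b$ is a sum of at most $k$ of the $a_v$ is W[1]-hard with parameter $k$ [13].
- Given $s$ and $\delta>0$, one can construct in time polynomial in $s/\delta$ a multiset $Z\subseteq\mathbb F_2^s$ such that $|\mathbb E_{z\in Z}(-1)^{c\cdot z}|\le\delta$ for all $c\ne0$ [14].

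Take an instance of the first problem. Since $\rho(m)=e^{-o(m)}$, we can compute from $k$ an integer $m$ with $\rho(m)>4(1-2^{-k})^m$. Change basis so that $b=(1,0,\dots,0)$, and write $a_v=(\alpha_v,a_v')$ with $\alpha_v\in\mathbb F_2$. Construct $Z\subseteq(\mathbb F_2^{r-1})^m$ with $\delta=2^{-km}$.

The states are the pairs $(\xi,z)\in\mathbb F_2\times Z$, counted with multiplicity, where $z=(z_1,\dots,z_m)$. The prior is uniform, the budget is $k$, and
$$\mu(v,(\xi,z),q)=\alpha_v\xi+a_v'\cdot z_q.$$
The construction takes time $2^{O(km)}(nr)^{O(1)}$.

If $b$ is a sum of at most $k$ of the vectors, the corresponding actions reveal $\xi$, so $\mathrm{OPT}\ge1/2$.

Suppose it is not, and let $|A|\le k$. Choose $J\subseteq A$ indexing a basis of the span of $\{a_v:v\in A\}$, and put $t=|J|$. The sets $J$ and $A$ have the same cells. Since $b$ is outside this span, the vectors $a_v'$, $v\in J$, are linearly independent. Every nonempty sum of the $tm$ bits $a_v'\cdot z_q$ therefore has bias at most $\delta$. By Fourier inversion, these bits take any given joint value with probability at most $2^{-tm}+\delta\le2\cdot2^{-tm}$.

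Fix a cell $C$ of $J$ and a value of $\xi$. Exactly $(2^t-1)^m$ joint values leave no mode of the state in $C$. Thus $1-w(C)\le2(1-2^{-k})^m$, and no policy has a larger reward than this.

An algorithm with ratio $\rho(m)$ thus has expected reward greater than $2(1-2^{-k})^m$ exactly on the yes-instances. Running it on every object computes this reward in fixed-parameter time in $k$. Hence FPT = W[1]. ∎

### B. Proofs for Near-Optimal Non-Exhaustive Diagnosis

#### 1) Empty intersections

*Proof of Proposition 1.* Fix $1\le\ell<k$, put $j=k-\ell$, and let $T=G_1\cap\dots\cap G_j$. Let $G$ be a further independent copy of $G_1$. For a fixed set $S$, define
$$s(S)=\Pr[S\subseteq G]=\Pr[S\cap G=\emptyset],$$
where the equality uses invariance under complementation. Singletons have $s=1/2$, so $\mathbb E|T|=m2^{-j}$. Define
$$h(T)=\min_{S\subseteq T}2^{|S|}s(S),$$
which is positive almost surely. Since $\Pr[S\subseteq T]=s(S)^j$, bounding a maximum by a sum gives
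$$\mathbb E\,h(T)^{-j}\le\sum_{S:\ s(S)>0}s(S)^j\big(2^{|S|}s(S)\big)^{-j}\le(1+2^{-j})^m.$$
By Jensen's inequality,
$$\mathbb E\ln h(T)\ge-\frac m{j2^j}.\tag{3}$$

Now condition on $T$. For every $U\subseteq T$ and $u\in[0,1]$, with $0^0=1$,
$$
\begin{aligned}
\mathbb E_G\,u^{|U\cap G|}&=\mathbb E_G\prod_{q\in U}\big(u+(1-u)\mathbf 1[q\notin G]\big)\\
&=\sum_{S\subseteq U}u^{|U|-|S|}(1-u)^{|S|}s(S)\ \ge\ h(T)\Big(\frac{1+u}2\Big)^{|U|}.
\end{aligned}
$$
Apply this to $G_k,G_{k-1},\dots,G_{j+1}$ in turn. At each step $U$ is the intersection of the preceding sets, and $u$ takes the values $0,\frac12,\frac34,\dots$ We obtain
$$\Pr[G_1\cap\dots\cap G_k=\emptyset\mid T]\ge h(T)^\ell(1-2^{-\ell})^{|T|}.$$
Taking expectations, Jensen's inequality and (3) give
$$\ln\Pr[G_1\cap\dots\cap G_k=\emptyset]\ge-\frac m{2^k}\left(\frac{\ell2^\ell}{k-\ell}-2^\ell\ln(1-2^{-\ell})\right).$$
Choosing the best $\ell$ completes the proof. ∎

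#### 2) Many different actions

Inner products and norms below are those of $L^2(\Omega,\mathbb P)$.

**Lemma 1.** *Among any $N$ indicator functions on $\Omega$ there is a subfamily $\mathcal F$ of size at least $1/\eta$, together with a function $p:\Omega\to[0,1]$, with the following property. For every $g$ with $\|g\|\le1$, at most a $2\eta$ fraction of the $\phi\in\mathcal F$ satisfy $|\langle g,\phi-p\rangle|>\varepsilon$.*

*Proof.* Start with the whole family and $p\equiv1/2$, so that $\|\phi-p\|^2=1/4$ for every $\phi$. Suppose some $g$ with $\|g\|\le1$ has $\langle g,\phi-p\rangle>\varepsilon$ for at least an $\eta$ fraction of the current family. Keep only those members, and replace $p$ by $p+\varepsilon g$ truncated to $[0,1]$. Each remaining $\phi$ satisfies
$$\|\phi-p-\varepsilon g\|^2\le\|\phi-p\|^2-\varepsilon^2,$$
and truncation does not increase the distance. Hence the process stops after at most $1/(4\varepsilon^2)$ rounds, leaving at least $N\eta^{1/(4\varepsilon^2)}\ge1/\eta$ members. The stopping condition, applied to $g$ and $-g$, gives the claim. ∎

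*Proof of Proposition 2.* Let $\tau$ be the maximum of $F(A)$ over $A\subseteq K$ with $|A|\le k$. We may assume $\tau\le\theta^2/16=1/(64\lambda^2)$. Let $B$ be a union of cells of such an $A$. If $\mathbb P[B]\le\theta$, all these cells are light, and (1) gives $\mathbb P[B]\le\theta^2/8$. Equivalently,
$$\mathbb P[B]>\theta^2/8\quad\Longrightarrow\quad\mathbb P[B]>\theta.\tag{4}$$

*Step 1: Random draws have predictable probabilities.* Apply Lemma 1 to the indicators of the $N$ events, and draw $\phi_1,\dots,\phi_k$ independently and uniformly from $\mathcal F$. For a binary word $y$ of length $t$, where $1\le t\le k$, put
$$B_y=\{o\in\Omega:\phi_i(o)=y_i\text{ for }i\le t\}.$$
This is a union of cells of a set of at most $k$ actions in $K$. Also put
$$M(a,b)=\sum_{o\in\Omega}\mathbb P[o]\,p(o)^a(1-p(o))^b.$$
Call the draw *good* if $\phi_1\ne\phi_2$ and, for every such word $y$ with $a$ ones and $b$ zeros,
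$$|\mathbb P[B_y]-M(a,b)|\le k\varepsilon=\theta^2/8.\tag{5}$$

The indicator of $B_y$ is a product of factors $\phi_i$ or $1-\phi_i$. Replace $\phi_t,\dots,\phi_1$ by $p$, one at a time. Replacing $\phi_i$ changes the mean of the product by $\pm\langle g,\phi_i-p\rangle$, where $g$ takes values in $[0,1]$ and is independent of $\phi_i$. There are fewer than $2^{k+1}$ words, and $\Pr[\phi_1=\phi_2]\le\eta$. By Lemma 1, the draw fails to be good with probability at most
$$2\eta k2^{k+1}+\eta\le5k2^k\eta=\frac{3^{-m}}2\le\frac\gamma2,\tag{6}$$
where the last step uses $c_k<4\le2^k$. In particular, good draws exist.

*Step 2: In a good draw, every pattern has probability greater than $\theta$.* By (4) and (5), for $1\le a+b\le k$,
$$M(a,b)>\theta^2/4\quad\Longrightarrow\quad M(a,b)>\theta-\theta^2/8>\theta/2.\tag{7}$$
In a good draw, $\mathbb P[B_{01}]+\mathbb P[B_{10}]>\theta/2$ by the separation hypothesis. Since $\theta\le1/2$, this gives $M(1,1)>\theta/4-\theta^2/8\ge\theta^2/4$. By (7), $M(1,1)>\theta/2$, and hence also $M(1,0),M(0,1)>\theta/2$.

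For $a\ge1$, the Cauchy–Schwarz inequality gives
$$M(a,b)^2\le M(a-1,b)M(a+1,b)\le M(a+1,b).$$
Likewise $M(a,b)^2\le M(a,b+1)$ for $b\ge1$. Induction using (7) shows that $M(a,b)>\theta/2$ whenever $1\le a+b\le k$. By (5) and (4), every good draw has $\mathbb P[B_y]>\theta$ for all $y\in\{0,1\}^k$.

*Step 3: Some good draw rules out enough states.* Draw $y$ uniformly from $\{0,1\}^k$, independently of the $\phi_i$. For a fixed state $x$, the sets
$$G_i=\{q:\phi_i(x,q)=y_i\}$$
are independent and identically distributed, and their distribution is invariant under complementation. Their intersection is empty exactly when $x$ has no object in $B_y$. Averaging Proposition 1 over $x$ gives $\mathbb E[1-w(B_y)]\ge\gamma$.

By (6), draws that are not good contribute at most $\gamma/2$ to this expectation. So some good draw satisfies $\sum_y(1-w(B_y))\ge2^{k-1}\gamma$. Let $A$ consist of actions whose outcome events define this draw. Its cells refine the sets $B_y$, so
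$$F(A)\ge\sum_{y\in\{0,1\}^k}\mathbb P[B_y](1-w(B_y))\ge\theta\,2^{k-1}\gamma\ge\frac\gamma{64\lambda^2}.\qquad∎$$

#### 3) Performance guarantees

*Proof of Proposition 3.* Put $\sigma=\beta+2\tau$. If $\sigma\ge\theta/2$, then $\mathrm{OPT}\le1\le4\lambda\sigma$. Assume therefore that $\sigma<\theta/2$, and call a set of objects *large* if its probability exceeds $\theta/2$.

Fix $A$ with $|A|\le k$ and its sets $A'$ and $B$. As $H$ ranges over the heavy cells of $A'$, the sets $H\setminus B$ cover probability at least $1-\sigma$, by (1). Each of them is large and lies within one cell of $A$. This has two consequences.

(i) The cells of $A$ that are not large have total probability at most $\sigma$.

(ii) Every large cell $C$ of $A$ meets, and hence contains, some $H\setminus B$. Since $\mathbb P[H](1-w(H))\le\tau$, we get
$$1-w(C)\le1-w(H)+w(B)\le\tau/\theta+\lambda\beta=\lambda\sigma.$$

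Take a deterministic optimal policy, and identify each node of its decision tree with the objects that reach it. Every leaf is a cell of the actions on its path. By (ii), the large leaves contribute at most $\lambda\sigma$ to $\mathrm{OPT}$.

The large nodes form a rooted subtree. Its terminal nodes are disjoint, so there are fewer than $2/\theta=4\lambda$ of them. For each one, let $A$ be the set of actions on its root path, including the action taken at that node, if any. Then $|A|\le k$.

An object whose leaf is not large leaves one of these paths through a child that is not large. Its cell of the corresponding $A$ lies inside that child. By (i), all such objects have total probability at most $4\lambda\sigma$. Their rewards are at most 1, so $\mathrm{OPT}\le5\lambda\sigma$. ∎

*Proof of Theorem 3.* Let $\tau$ be the expected reward of the output. Every queried set $A$ has $F(A)\le\tau$.

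*Case 1: $k<4\lambda$ and $|K|>N^{2\lambda}$.* Measure the distance between two events by the probability of their symmetric difference. Among the heavy outcome events of the actions in $K$, take a maximal family $\mathcal D$ with pairwise distances greater than $\theta/2$. We claim that $|\mathcal D|\ge N$.

Suppose not. Assign to each of these heavy events a member of $\mathcal D$ within distance $\theta/2$. Let the *type* of an action be the set of members assigned to its heavy outcome events. An action has fewer than $2\lambda$ such events, so there are at most $N^{2\lambda}$ types. Thus two actions $v',v\in K$ have the same type, where $v'$ was added first.

Since $v'$ does not represent $v$, some outcome event $D'$ of $v'$ contains two heavy cells of $\{v,v'\}$. The event $D'$ is heavy, so it is within distance $\theta$ of an outcome event $D$ of $v$. But at least one of the two cells is disjoint from $D$, which gives $\mathbb P[D'\setminus D]>\theta$. This contradiction proves the claim.

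Proposition 2 now gives $\tau\ge\gamma/(64\lambda^2)\ge\gamma\,\mathrm{OPT}/(64\lambda^2)$.

*Case 2: $k<4\lambda$ and $|K|\le N^{2\lambda}$.* The scan was completed, so every action $v$ has a representative $v'\in K$ for which $\{v,v'\}$ was queried. Given $A$ with $|A|\le k$, let $A'=\{v':v\in A\}$, which was also queried. Let $B$ be the union, over $v\in A$, of the light cells of $\{v,v'\}$. By (1), $\mathbb P[B]\le2k\tau$. Outside $B$, the outcomes on $A'$ determine those on $A$. Proposition 3 gives
$$\mathrm{OPT}\le10\lambda(k+1)\tau\le50\lambda^2\tau.$$

*Case 3: $k\ge4\lambda$.* Every action set has fewer than $2\lambda$ heavy cells, so $|A_0|<2\lambda\le k/2$, and all queries have size at most $k$. If $\tau\ge\theta/2$, then $\mathrm{OPT}\le4\lambda\tau$.

Otherwise (1) gives $\mathbb P[B_v]<\theta$ for every $v$. Each heavy cell $H$ of $A_0$ then contains at least one heavy cell of $A_0\cup\{v\}$. By the stopping rule it contains exactly one, so $v$ is constant on $H\setminus B_v$.

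Given $A$ with $|A|\le k$, take $A'=A_0$ and $B=\bigcup_{v\in A}B_v$. For weighted coverage, $t$ greedy steps achieve at least a $1-e^{-t/k}$ fraction of the best coverage by $k$ sets [15]. Every object of $\bigcup_{v\in S}B_v$ lies in a light cell of $A_0\cup S$. Using $1-e^{-1/2}>1/3$ and (1), we obtain
$$\mathbb P[B]\le3\,\mathbb P\Big[\bigcup_{v\in S}B_v\Big]\le6\tau.$$
Proposition 3 gives $\mathrm{OPT}\le40\lambda\tau$.

*Cost.* If $k<4\lambda$, then $\log N$ is bounded by a polynomial in $\lambda$, since $m\le\lambda$. The algorithm makes at most $n|K|+(|K|+1)^k\le2^{\mathrm{poly}(\lambda)}n$ queries. If $k\ge4\lambda$, it makes $O(kn)$ queries. On an explicit input, each query is answered in polynomial time by grouping the objects by their outcomes. ∎
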